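\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[sc]{titlesec}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{\sc A Short Proof of the Minimax Bounds for\\
Partially-Observed Vector AutoRegressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sparse Vector AutoRegressive process can be learned even if most of its values are missing and the others are noisy.
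Dalle and De Castro quantified this under Markov sampling, with an upper bound for a Dantzig-type estimator and a minimax lower bound.

We derive both theorems from five short lemmas, without quoting any concentration theorem or packing bound.
The upper bound reduces to the generating function of one integer, the number of observed pairs, which a scalar recursion controls.
The lower bound counts how many randomly planted coefficients an estimator can recover.
The statements we obtain are slightly stronger than the original ones: the constants are explicit, the sample size conditions disappear, and the lower bound gains a logarithmic factor.
\end{abstract}

\section{Introduction}

The transition matrix of a Vector AutoRegressive (VAR) process is determined by two covariance matrices.
When the process is Gaussian and fully observed, their empirical versions are Gaussian quadratic forms, which are easy to analyze.

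Random sampling complicates this picture.
The coefficients of the quadratic forms become random, and they are dependent if observations come in bursts.
The existing analysis controls each consequence of this randomness separately, which raises a question: \emph{how much do we really need to know about the sampling pattern?}

\subsection{Context of the Study}

Consider a VAR process in dimension~$D$ whose transition matrix~$\theta$ has~$s$-sparse rows.
During~$T$ steps, each component is observed a fraction~$p$ of the time, according to a Markov chain, and with additive noise.
\citet{dalle} proved upper and lower bounds on the estimation error which, roughly speaking, are of order~$(1 + \omega^2/\sigma^2)\, s / (p \sqrt{T})$, where~$\omega^2 / \sigma^2$ is the noise-to-signal ratio.
Their argument takes twenty-one lemmas and a further appendix of general tools.
Ours rests on three observations.
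\begin{enumerate}
  \item Given the sampling pattern, the Laplace transform of an empirical covariance entry is at most~$(1+z)^N$, where~$N$ counts the observed pairs and~$z$ is deterministic.
  So only the generating function of~$N$ matters.
  This removes the splitting into four quadratic forms, the bounds on the two norms and the trace of a random matrix, and the conditional Hanson-Wright inequality.
  \item This generating function is bounded by a recursion on one number: reweighting moves the sampling chain slightly away from equilibrium, and each transition pulls it back.
  This removes the case analysis over three auxiliary chains, their mixing times, and the Chernoff theorem for non-reversible chains.
  \item For the lower bound, we plant~$s$ independent coefficients in one row and count those that are recovered.
  The symmetrized Kullback-Leibler (KL) divergence that limits this count is exactly a squared Frobenius norm.
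  This removes the log-determinant estimates and the Gilbert-Varshamov packing.
\end{enumerate}

\subsection{Example of Application}

The model was designed for railway networks, where the congestion of a track is only measured when a train uses it.
On a quiet line, such measurements are rare and clustered.
Suppose for instance that a busy step is followed by another one with probability~$1/2$, while~$p$ tends to~$0$.
The original hypotheses exclude this regime, because they keep~$p$ above a universal constant.
Our upper bound covers it, and is proportional to~$1/p$ with a numerical constant.

\subsection{Related Works}

Bias-corrected sparse regression with missing data was analyzed by \citet{loh}.
For VAR processes, \citet{han} combined the Yule-Walker equation with the Dantzig selector of \citet{candes}, and \citet{raoA,raoB} gave upper and lower bounds under partial observation.
\citet{jalali} and \citet{ruwan} study corrected least squares under independent sampling, with other loss functions.

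The closest work is that of \citet{dalle}, and we know of no other proof of their theorems.
All our comparisons refer to their arXiv text of April 2022; of the later journal version, we have only seen the abstract.
We keep two steps of their argument.
One is the deterministic passage from covariances to~$\theta$, which is due to \citet{han} and which we finish with the cone inequality of \citet{candes}.
The other is the entrywise averaging of a Frobenius norm over the sampling pattern in the KL bound.

\medskip

Our other tools also have precedents.
Lemma~\ref{lem:spectrum} is a time-domain form of the spectral bounds of \citet{basu}.
Laplace transforms of quadratic forms with independent Bernoulli masks were studied by \citet{zhou}.
Following a reweighted Markov chain step by step is the method of \citet{healy} and \citet{chung}, who track two orthogonal components in~$L^2$; see \citet{huang} and \citet{kachaiev} for recent short operator proofs of related inequalities.
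We normalize the measure and track one total variation distance instead, as in the stability theory of filters \citep{delmoral}.
Finally, Fano-type arguments without packing appear in \citet{zhang} and \citet{duchi}, and priors with one spike per block are classical \citep{johnstone}.

\subsection{Outline of the Paper}

Section~\ref{sec:model} recalls the model and the estimator.
Section~\ref{sec:bounds} states the two theorems and checks that they imply the original ones, and Section~\ref{sec:conclusion} concludes.
The complete proofs are in Appendices~\ref{sec:upper} and~\ref{sec:lower}, and the notations are listed in Appendix~\ref{sec:glossary}.

\section{The Partially-Observed VAR Process and its Sparse Estimator} \label{sec:model}

The setting is that of \citet{dalle}, with a weaker assumption on the sampling chain.

\subsection{Model Definition}

\paragraph{The state} is the stationary solution~$X_t = \sum_{k \geq 0} \theta^k \varepsilon_{t-k}$ of the recursion~$X_t = \theta X_{t-1} + \varepsilon_t$ in~$\bbR^D$.
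The innovations~$\varepsilon_t \sim \mathcal{N}(0, \Sigma)$ are independent, and the extreme eigenvalues of~$\Sigma \neq 0$ are~$\sigma_{\min}^2$ and~$\sigma_{\max}^2$.
For given~$\vartheta \in (0,1)$ and~$s \in [D]$, the transition matrix belongs to
\begin{equation*}
  \Theta_s = \{\theta \in \bbR^{D \times D} : \norm{\theta}_2 \leq \vartheta \text{ and each row of~$\theta$ has at most~$s$ nonzero entries}\}.
\end{equation*}
Since~$\varepsilon_t$ is independent of the past, the covariances~$\Gamma_h = \Cov[X_{t+h}, X_t]$ satisfy
\begin{equation} \label{eq:yw}
  \Gamma_0 = \Sigma + \theta \Gamma_0 \theta' \qquad \text{and} \qquad \Gamma_h = \theta^h \Gamma_0 \quad (h \geq 0).
\end{equation}

\paragraph{The data} are~$(\pi_t, Y_t)_{t \in [T]}$ with~$T \geq 2$, where
\begin{equation*}
  Y_t = \diag(\pi_t) X_t + \eta_t \qquad \text{with independent} \qquad \eta_t \sim \mathcal{N}(0, \omega^2 I).
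\end{equation*}
We write~$\bbP_\theta$ for their law.
The processes~$\varepsilon$,~$\eta$ and~$\pi$ are independent.
The~$D$ components of~$\pi$ are independent stationary Markov chains on~$\{0,1\}$, with transition matrix~$\begin{psmallmatrix} 1-a & a \\ b & 1-b \end{psmallmatrix}$ for some~$a, b \in (0,1)$.
We set
\begin{equation*}
  p = \frac{a}{a+b}, \qquad \beta = 1 - |1-a-b|, \qquad q_u = \min\{p, 1-b\}, \qquad q_\ell = \max\{1-b,\, 2p-(1-b)\}.
\end{equation*}

Let~$S(h)_{ij} = \bbE[\pi_{t+h,i} \pi_{t,j}]$.
It equals~$p^2$ if~$i \neq j$.
It equals~$p^2 + p(1-p)(1-a-b)^h$ if~$i = j$, because~$\bbE[\pi_{t+1,i} - p \mid \pi_{t,i}] = (1-a-b)(\pi_{t,i} - p)$.
The identity~$1-b = p + (1-p)(1-a-b)$ then gives~$q_\ell = p + (1-p)|1-a-b| \leq 1$ and
\begin{equation} \label{eq:moments}
  S(h)_{ij} \geq p q_u \quad \text{for } h \in \{0,1\}, \qquad \qquad S(h)_{ij} \leq p q_\ell \quad \text{for } h \geq 1.
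\end{equation}

\subsection{Sparse Estimator for the Transition Matrix}

\paragraph{The covariances} at lags~$h \in \{0,1\}$ are estimated from the observed pairs:
\begin{equation} \label{eq:gammahat}
  (\widehat{\Gamma}_h)_{ij} = \frac{1}{(T-h) S(h)_{ij}} \sum_{t=1}^{T-h} \pi_{t+h,i} \pi_{t,j} Y_{t+h,i} Y_{t,j} - \omega^2 \one_{\{h = 0,\, i = j\}}.
\end{equation}

\paragraph{The transition matrix} is then estimated by solving~$\Gamma_1 = \theta \Gamma_0$ up to a tolerance~$\lambda$:
\begin{equation} \label{eq:thetahat}
  \widehat{\theta} \in \argmin_{M \in \bbR^{D \times D}} \Big\{ \sum_{i,j} |M_{ij}| \;:\; \norm{M \widehat{\Gamma}_0 - \widehat{\Gamma}_1}_{\max} \leq \lambda \Big\}.
\end{equation}

\section{Lower and Upper Bound on the Estimation Error} \label{sec:bounds}

Errors are measured in the operator norm~$\norm{\cdot}_\infty$, which is the largest~$\ell_1$ norm of a row.

\subsection{Main Theorems}

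The first result concerns the estimator~\eqref{eq:thetahat}.

\begin{theorem}[Error upper bound] \label{thm:upper}
  Let~$\theta \in \Theta_s$ with~$\Gamma_0$ invertible, let~$\delta \in (0,1)$ with~$\delta \leq D/2$, and set
  \begin{equation*}
    \gamma_u(\theta) = (\norm{\theta}_\infty + 1) \, \frac{\sigma_{\max}^2 + \omega^2}{(1 - \norm{\theta}_2)^2} \, \norm{\Gamma_0^{-1}}_1.
  \end{equation*}
  For a suitable deterministic~$\lambda$, with probability at least~$1-\delta$,
  \begin{equation*}
    \norm{\widehat{\theta} - \theta}_\infty \leq \frac{120}{\beta} \, \gamma_u(\theta) \, s \sqrt{\frac{\log(D/\delta)}{T p q_u}}.
  \end{equation*}
\end{theorem}

\begin{proof}
  We integrate out the Gaussian variables, and then bound the generating function of the number of observed pairs.
  The full argument is in Appendix~\ref{sec:upper}.
\end{proof}

The second result applies to every estimator.

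\begin{theorem}[Error lower bound] \label{thm:lower}
  Set~$\gamma = (\sigma_{\min}^2 + \omega^2) / \sigma_{\max}^2$ and
  \begin{equation*}
    \zeta = \frac{1}{768} \min \left\{ \gamma s \sqrt{\frac{\log(4D/s)}{T p q_\ell}},\; \vartheta \sqrt{s},\; \sqrt{s q_\ell} \right\}.
  \end{equation*}
  Then
  \begin{equation*}
    \inf_{\widehat{\theta}} \sup_{\theta \in \Theta_s} \bbP_\theta \left[ \norm{\widehat{\theta} - \theta}_\infty \geq \zeta \right] \geq \frac12.
  \end{equation*}
\end{theorem}

\begin{proof}
  We plant~$s$ random coefficients and show that, on average, no estimator recovers more than~$3s/8$ of them.
  The full argument is in Appendix~\ref{sec:lower}.
\end{proof}

\subsection{Recovering the Original Statements}

\paragraph{The upper bound} of \citet[Theorem 1]{dalle} has a constant~$c$ in place of~$120/\beta$.
It assumes that~$T$ is large and that~$\chi \leq a, b \leq 1-\chi$ for a universal constant~$\chi > 0$.
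The latter gives~$\beta \geq 2\chi$, so Theorem~\ref{thm:upper} yields their bound with~$c = 60/\chi$.
Our condition~$\delta \leq D/2$ only matters when~$D = 1$, and they also require~$\delta$ to be small (see their Lemma~13).

\paragraph{The lower bound} of \citet[Theorem 2]{dalle} has the threshold~$c \zeta_0$, where~$\zeta_0 = (1-\vartheta)^{3/2} \gamma s / \sqrt{T p q_\ell}$.
Their two conditions on~$T$, numbered (25) and (27), imply~$\zeta_0 \leq c_0 \sqrt{q_\ell}$ and~$\zeta_0 \leq c_0 \vartheta$ for a constant~$c_0$.
Hence~$\zeta \geq \min\{1, 1/c_0\} \, \zeta_0 / 768$, and Theorem~\ref{thm:lower} yields their bound.

\subsection{Influence of the Problem Parameters}

In this discussion,~$T$ is large enough for the first term in~$\zeta$ to be the smallest.

\paragraph{The dimension} now appears on both sides.
For fixed~$\delta$, the two logarithms have the same order when~$s \leq D^{1-\epsilon}$ for a fixed~$\epsilon > 0$.

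\paragraph{The stability margin}~$1-\vartheta$ no longer weakens the lower bound, because the hard instances lie close to~$\theta = 0$.

\paragraph{The sampling parameters} enter the upper bound through~$\beta \sqrt{p q_u}$.
If~$a + b \leq 1$, which means that sampling is nonnegatively correlated in time, this equals~$(a+b) p$.
If~$\Sigma$ is diagonal and~$s < D$, Appendix~\ref{sec:diagonal} replaces~$q_\ell$ with~$p$ in the lower bound.
When all these conditions hold and~$a+b$ stays away from~$0$, both bounds scale as~$1/p$, the order conjectured by \citet[Section 4.2]{dalle}.

\section{Conclusion and Perspectives} \label{sec:conclusion}

Little information on the sampling pattern is needed: the generating function of a pair count for the upper bound, and second moments for the lower bound.
Two gaps remain.
The factors~$\gamma_u(\theta)$ and~$\gamma$ can be far apart, and we do not know the right dependency on~$\beta$ for slowly mixing chains.

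\appendix

\section{Proof of the Estimator's Convergence Rate} \label{sec:upper}

\subsection{Overview}

The proof of Theorem~\ref{thm:upper} has four steps:
\begin{enumerate}
  \item Bound the covariance of the whole trajectory (Lemma~\ref{lem:spectrum}).
  \item Bound the generating function of the number of observed pairs (Lemma~\ref{lem:count}).
  \item Reduce the deviations of~$\widehat{\Gamma}_h$ to this generating function (Lemma~\ref{lem:entry}).
  \item Transfer the error from~$\widehat{\Gamma}_h$ to~$\widehat{\theta}$ (Lemma~\ref{lem:dantzig}).
\end{enumerate}

\subsection{Covariance of the Trajectory}

The following estimate serves for both theorems.

\begin{lemma}[Spectrum of the trajectory] \label{lem:spectrum}
  The stacked vector~$X = (X_t)_{t \in [T]}$ satisfies
  \begin{equation*}
    \frac{\sigma_{\min}^2}{(1 + \norm{\theta}_2)^2} \, I \preceq \Cov_\theta[X] \preceq \frac{\sigma_{\max}^2}{(1 - \norm{\theta}_2)^2} \, I.
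  \end{equation*}
\end{lemma}

\begin{proof}
  Extend~$x = (x_t)_{t \in [T]}$ by zero to~$t \in \bbZ$, and define the square-summable sequence~$w_t = \sum_{k \geq 0} (\theta')^k x_{t+k}$.
  Then~$x'X = \sum_{t \in \bbZ} w_t' \varepsilon_t$ has variance between~$\sigma_{\min}^2 \norm{w}_2^2$ and~$\sigma_{\max}^2 \norm{w}_2^2$.
  Since~$x_t = w_t - \theta' w_{t+1}$, the triangle inequality gives~$(1 - \norm{\theta}_2) \norm{w}_2 \leq \norm{x}_2 \leq (1 + \norm{\theta}_2) \norm{w}_2$.
\end{proof}

\subsection{Counting the Observed Pairs}

For the next two lemmas, fix~$h \in \{0,1\}$ and~$i, j \in [D]$, possibly equal, and write
\begin{equation*}
  n = T-h, \qquad B_t = \pi_{t+h,i} \pi_{t,j}, \qquad S = \bbE[B_t] = S(h)_{ij}, \qquad N = \sum_{t=1}^n B_t.
\end{equation*}
Near~$z = 0$, the generating function of~$N$ is not much larger than that of a Poisson variable with mean~$nS$.

\begin{lemma}[Generating function of the count] \label{lem:count}
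  If~$|z| \leq \beta^2/2$, then
  \begin{equation*}
    \bbE\big[(1+z)^N\big] \leq \exp\big( nS (z + 2z^2/\beta^2) \big).
  \end{equation*}
\end{lemma}

\begin{proof}
  All distances are in total variation.
  The pair~$W_t = (\pi_{t,i}, \pi_{t,j})$ is a stationary Markov chain, and~$B_t$ is a function of~$(W_t, W_{t+1})$.
  The two rows of the sampling transition matrix are at distance~$1-\beta$.
  So two copies of~$W$, started anywhere, can be coupled to agree after one step with probability at least~$\beta^2$.
  One step of~$W$ therefore contracts distances by a factor~$1-\beta^2$.

  Let~$\bbQ_t$ be the law of~$W$ reweighted by~$\prod_{1 \leq k<t} (1 + z B_k)$ and normalized, and let~$m_t = \bbQ_t(B_t = 1)$.
  The ratio of two successive normalizing constants is~$1 + z m_t$, so
  \begin{equation} \label{eq:product}
    \bbE\big[(1+z)^N\big] = \prod_{t=1}^n (1 + z m_t).
  \end{equation}
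  Let~$d_t$ be the distance between the law of~$W_t$ under~$\bbQ_t$ and the stationary law, so that~$d_1 = 0$.
  The weight defining~$\bbQ_t$ depends only on~$W_1, \dots, W_t$, hence under~$\bbQ_t$ the step from~$W_t$ to~$W_{t+1}$ follows the original kernel.
  It follows that~$|m_t - S| \leq d_t$, and that the law of~$W_{t+1}$ under~$\bbQ_t$ is within~$(1-\beta^2) d_t$ of the stationary law.

  Next,~$\bbQ_t$ and~$\bbQ_{t+1}$ have the same conditional laws given~$B_t$, so their distance is
  \begin{equation*}
    \left| \frac{(1+z) m_t}{1 + z m_t} - m_t \right| = |z| m_t \, \frac{1 - m_t}{1 + z m_t} \leq |z| m_t \leq |z| (S + d_t).
  \end{equation*}
  By the triangle inequality,
  \begin{equation*}
    d_{t+1} \leq (1-\beta^2) d_t + |z| (S + d_t) \leq (1 - \beta^2/2) d_t + |z| S,
  \end{equation*}
  and by induction~$d_t \leq 2 |z| S / \beta^2$.
  Each factor in~\eqref{eq:product} is thus at most~$\exp(zS + |z| d_t) \leq \exp(S(z + 2z^2/\beta^2))$.
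\end{proof}

\subsection{Concentration of the Covariance Estimator}

Set~$\kappa = (\sigma_{\max}^2 + \omega^2) / (1 - \norm{\theta}_2)^2$.
Given~$\pi$, the mean of the sum in~\eqref{eq:gammahat} and our bound on its variance are both proportional to~$N$.
One application of Lemma~\ref{lem:count} handles the two together.

\begin{lemma}[Deviation of one entry] \label{lem:entry}
  For every~$u \in [0,1]$,
  \begin{equation*}
    \bbP\big( |(\widehat{\Gamma}_h - \Gamma_h)_{ij}| > \kappa u \big) \leq 2 \exp\big( -\beta^2 u^2 T p q_u / 208 \big).
  \end{equation*}
\end{lemma}

\begin{proof}
  The Gaussian vector~$Z = (X + \eta)/\sqrt{\kappa}$ is independent of~$\pi$, and~$\Cov[Z] \preceq I$ by Lemma~\ref{lem:spectrum}.
  Let
  \begin{equation*}
    V = \sum_{t=1}^n B_t Z_{t+h,i} Z_{t,j} \qquad \text{and} \qquad g = \bbE[Z_{t+h,i} Z_{t,j}] \in [-1,1].
  \end{equation*}
  Since~$Y = X + \eta$ on the sampled coordinates,~\eqref{eq:gammahat} reads~$(\widehat{\Gamma}_h - \Gamma_h)_{ij} = \kappa \, (V - nSg)/(nS)$.

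  Condition on~$\pi$, and write~$Z = A \xi$ with~$\xi$ standard Gaussian and~$\norm{A}_2 \leq 1$.
  Then~$V = \xi' A_1' A_2 \xi$, where each of~$A_1$ and~$A_2$ consists of~$N$ rows of~$A$ with distinct indices.
  The symmetric part of~$A_1' A_2$ has at most~$2N$ nonzero eigenvalues~$\alpha_k$.
  They lie in~$[-1,1]$, and their sum is~$\bbE[V \mid \pi] = Ng$.
  Let~$|y| \leq \beta^2/6$.
  Diagonalizing, and using~$-\log(1-x) \leq x + x^2$ for~$|x| \leq 1/2$, we get
  \begin{equation*}
    \bbE[e^{yV} \mid \pi] = \prod_k (1 - 2 y \alpha_k)^{-1/2} \leq e^{N(yg + 4y^2)} = (1+z)^N, \qquad \text{where} \quad z = e^{yg + 4y^2} - 1.
  \end{equation*}
  We have~$|yg + 4y^2| \leq 2|y|$, and~$|e^x - 1 - x| \leq x^2$ for~$|x| \leq 1$.
  Hence~$|z - yg| \leq 8y^2$ and~$|z| \leq 3|y| \leq \beta^2/2$, so Lemma~\ref{lem:count} gives
  \begin{equation*}
    \bbE\big[e^{y(V - nSg)}\big] \leq \exp\big( nS (8y^2 + 18 y^2/\beta^2) \big) \leq \exp\big( 26 \, nS y^2/\beta^2 \big).
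  \end{equation*}
  Markov's inequality with~$y = \pm \beta^2 u / 52$ yields~$\bbP(|V - nSg| > nSu) \leq 2 \exp(-\beta^2 u^2 nS / 104)$.
  Finally,~$nS \geq T p q_u / 2$ by~\eqref{eq:moments}.
\end{proof}

\subsection{Behavior of the Dantzig Selector}

The remaining step is deterministic and follows \citet{han}.

\begin{lemma}[From covariances to transitions] \label{lem:dantzig}
  Suppose that~$\norm{\widehat{\Gamma}_h - \Gamma_h}_{\max} \leq \epsilon$ for~$h \in \{0,1\}$, and take~$\lambda = (\norm{\theta}_\infty + 1) \epsilon$.
  Then~$\norm{\widehat{\theta} - \theta}_\infty \leq 4 s \lambda \norm{\Gamma_0^{-1}}_1$.
\end{lemma}

\begin{proof}
  Since~$\Gamma_1 = \theta \Gamma_0$, every matrix~$M$ with~$\norm{M}_\infty \leq \norm{\theta}_\infty$ satisfies
  \begin{equation} \label{eq:residual}
    \norm{(M \widehat{\Gamma}_0 - \widehat{\Gamma}_1) - (M - \theta) \Gamma_0}_{\max}
    = \norm{M (\widehat{\Gamma}_0 - \Gamma_0) - (\widehat{\Gamma}_1 - \Gamma_1)}_{\max} \leq \lambda.
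  \end{equation}
  Taking~$M = \theta$ shows that~$\theta$ is feasible in~\eqref{eq:thetahat}.
  That problem separates over rows, so corresponding rows~$\widehat{v}$ of~$\widehat{\theta}$ and~$v$ of~$\theta$ satisfy~$\norm{\widehat{v}}_1 \leq \norm{v}_1$.
  We may then take~$M = \widehat{\theta}$ in~\eqref{eq:residual}, which gives~$\norm{(\widehat{\theta} - \theta) \Gamma_0}_{\max} \leq 2\lambda$, hence~$\norm{\widehat{\theta} - \theta}_{\max} \leq 2 \lambda \norm{\Gamma_0^{-1}}_1$.
  If~$J$ is the support of~$v$, then~$\norm{\widehat{v}_{J^c}}_1 \leq \norm{v_J}_1 - \norm{\widehat{v}_J}_1 \leq \norm{(\widehat{v} - v)_J}_1$.
  Therefore~$\norm{\widehat{v} - v}_1 \leq 2 \norm{(\widehat{v} - v)_J}_1 \leq 2s \norm{\widehat{\theta} - \theta}_{\max}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  Let~$u = (30/\beta) \sqrt{\log(D/\delta) / (T p q_u)}$, so that the claimed bound is~$4 s \gamma_u(\theta) u$.

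  Suppose that~$u \leq 1$.
  By Lemma~\ref{lem:entry}, the probability that one of the~$2D^2$ entries of~$\widehat{\Gamma}_0$ and~$\widehat{\Gamma}_1$ has an error above~$\kappa u$ is at most~$4D^2 (\delta/D)^4 = \delta^2 (2\delta/D)^2 \leq \delta$.
  Outside this event, Lemma~\ref{lem:dantzig} with~$\epsilon = \kappa u$ gives the result.

  Suppose that~$u > 1$.
  Choose~$\lambda$ so large that~$\norm{\widehat{\Gamma}_1}_{\max} \leq \lambda$, and thus~$\widehat{\theta} = 0$, with probability at least~$1-\delta$.
  The error is then~$\norm{\theta}_\infty \leq \gamma_u(\theta)$, because~$\norm{\Gamma_0^{-1}}_1 \geq \lambda_{\max}(\Gamma_0^{-1}) \geq 1/\kappa$ by Lemma~\ref{lem:spectrum}.
\end{proof}

\section{Proof of the Minimax Lower Bound} \label{sec:lower}

\subsection{Overview}

We assume~$\gamma > 0$, since otherwise~$\zeta = 0$.
The proof of Theorem~\ref{thm:lower} has two steps:
\begin{enumerate}
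  \item Bound the KL divergence between~$\bbP_\theta$ and~$\bbP_0$ for small~$\theta$ (Lemma~\ref{lem:kl}).
  \item Draw~$\theta$ at random, and compare any estimator with a blind guess.
\end{enumerate}

\subsection{Upper Bound on the KL Divergence}

For~$C, C_0 \succ 0$, the divergence from~$\mathcal{N}(0, C)$ to~$\mathcal{N}(0, C_0)$ is~$\frac12 [\Tr(C_0^{-1} C - I) - \log\det(C_0^{-1} C)]$.
Adding the reverse divergence, which is nonnegative, cancels the determinant and leaves the Jeffreys divergence:
\begin{equation} \label{eq:jeffreys}
  \KL\big(\mathcal{N}(0, C) \,\Vert\, \mathcal{N}(0, C_0)\big)
  \leq \tfrac12 \Tr(C_0^{-1} C + C^{-1} C_0 - 2I)
  = \tfrac12 \norm{C^{-1/2} (C - C_0) C_0^{-1/2}}_F^2.
\end{equation}
We now average this bound over the sampling pattern.

\begin{lemma}[KL bound] \label{lem:kl}
  If~$\norm{\theta}_F^2 \leq q_\ell / 4$, then~$\KL(\bbP_\theta \,\Vert\, \bbP_0) \leq 6 \, T p q_\ell \norm{\theta}_F^2 / \gamma^2$.
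\end{lemma}

\begin{proof}
  Write~$\rho = \norm{\theta}_F$ and~$\tau = \sigma_{\min}^2 + \omega^2$, and note that~$\norm{\theta}_2 \leq \rho \leq 1/2$.
  The law of~$\pi$ does not depend on~$\theta$.
  Given~$\pi$, the unsampled coordinates of~$Y$ are pure noise, independent of the others.
  The sampled ones are centered Gaussian, and their covariance~$C$ is the corresponding principal submatrix of~$\Cov_\theta[X] + \omega^2 I$.
  Let~$C_0$ be the same matrix for~$\theta = 0$.
  Lemma~\ref{lem:spectrum} gives~$C \succeq \frac49 \tau I$ and~$C_0 \succeq \tau I$, so by~\eqref{eq:jeffreys},
  \begin{equation*}
    \KL(\bbP_\theta \,\Vert\, \bbP_0) = \bbE_\pi \KL\big(\mathcal{N}(0, C) \,\Vert\, \mathcal{N}(0, C_0)\big) \leq \frac{9}{8 \tau^2} \, \bbE_\pi \norm{C - C_0}_F^2,
  \end{equation*}
  where an empty sample contributes zero.

  By~\eqref{eq:yw}, the matrix~$\Cov_\theta[X] - \Cov_0[X]$ has~$T$ diagonal blocks~$\theta \Gamma_0 \theta'$, of Frobenius norm at most~$\rho^2 \norm{\Gamma_0}_2$.
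  Each of their entries is kept in~$C - C_0$ with probability at most~$p$.
  At lag~$h \geq 1$, it has at most~$2T$ blocks equal to~$\theta^h \Gamma_0$ or its transpose, of Frobenius norm at most~$\rho^h \norm{\Gamma_0}_2$.
  Each of their entries is kept with probability at most~$p q_\ell$, by~\eqref{eq:moments}.
  Since~$\rho^2 \leq q_\ell/4 \leq 1/4$,
  \begin{equation*}
    \bbE_\pi \norm{C - C_0}_F^2 \leq T \norm{\Gamma_0}_2^2 \left( p \rho^4 + \frac{2 p q_\ell \rho^2}{1 - \rho^2} \right) \leq 3 \, T p q_\ell \rho^2 \norm{\Gamma_0}_2^2.
  \end{equation*}
  To finish,~\eqref{eq:yw} gives~$\norm{\Gamma_0}_2 \leq \sigma_{\max}^2 / (1-\rho^2) \leq \frac43 \sigma_{\max}^2$, and~$\frac98 \cdot 3 \cdot \frac{16}{9} = 6$.
\end{proof}

\subsection{Counting the Recovered Coefficients}

A blind guess rarely finds a planted coefficient, and Lemma~\ref{lem:kl} limits how much the data can help.

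\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Let~$r = 8\zeta/s$, and fix~$s$ disjoint groups of~$\lfloor D/s \rfloor$ positions in the first row.
  Independently in each group, choose one position and one value in~$\{r, 2r, \dots, 8r\}$, uniformly at random.
  Set all the other entries of~$\theta$ to zero.
  Each group has~$K = 8 \lfloor D/s \rfloor \geq \max\{8, 4D/s\}$ equally likely configurations, at mutual~$\ell_1$ distance at least~$r$.
  Moreover,
  \begin{equation*}
    \norm{\theta}_2 = \norm{\theta}_F \leq 8 r \sqrt{s} = \frac{1}{12} \min\left\{ \gamma \sqrt{\frac{s \log(4D/s)}{T p q_\ell}},\; \vartheta,\; \sqrt{q_\ell} \right\}.
  \end{equation*}
  Thus~$\theta \in \Theta_s$, and Lemma~\ref{lem:kl} gives~$\KL(\bbP_\theta \,\Vert\, \bbP_0) \leq (s \log K) / 24$.

  Let~$\bbP$ be the joint law of~$\theta$ and of data drawn from~$\bbP_\theta$.
  Let~$\bbQ$ be their joint law when the data are drawn from~$\bbP_0$, independently of~$\theta$.
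  Averaging over~$\theta$, we get~$\KL(\bbP \,\Vert\, \bbQ) \leq (s \log K)/24$.

  Given an estimator~$\widehat{\theta}$, call a group \emph{recovered} if the~$\ell_1$ error on that group is below~$r/2$, and let~$H$ be the number of recovered groups.
  For each value of~$\widehat{\theta}$, at most one configuration of a group makes it recovered.
  So under~$\bbQ$, given~$\widehat{\theta}$, the groups are recovered independently, each with probability at most~$1/K$.
  Hence~$\bbE_{\bbQ}[K^H] \leq 2^s$, and Jensen's inequality gives
  \begin{equation*}
    \bbE_{\bbP}[H] \log K - \KL(\bbP \,\Vert\, \bbQ) = \bbE_{\bbP} \left[ \log \left( K^H \frac{\mathrm{d}\bbQ}{\mathrm{d}\bbP} \right) \right] \leq \log \bbE_{\bbQ}[K^H] \leq s \log 2.
  \end{equation*}
  As~$K \geq 8$, we obtain~$\bbE_{\bbP}[H] \leq s/24 + s/3 = 3s/8$.
  By Markov's inequality,~$H \leq 3s/4$ with~$\bbP$-probability at least~$1/2$.
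  On this event,~$\norm{\widehat{\theta} - \theta}_\infty \geq (s/4)(r/2) = \zeta$.
  Since~$\bbP$ is an average over~$\theta$, some~$\theta \in \Theta_s$ satisfies~$\bbP_\theta[\norm{\widehat{\theta} - \theta}_\infty \geq \zeta] \geq 1/2$.
\end{proof}

\subsection{A Refinement for Diagonal Innovations} \label{sec:diagonal}

This remark is not needed for the main theorems.
Suppose that~$\Sigma$ is diagonal and~$s < D$, and form the groups within columns~$2, \dots, D$.
Then~$\theta^2 = 0$, so by~\eqref{eq:yw} the matrix~$\Gamma_1 = \theta \Sigma$ has a zero diagonal, and~$\Gamma_h = 0$ for~$h \geq 2$.
In the proof of Lemma~\ref{lem:kl}, every nonzero entry at a positive lag now links two different components, so it is kept with probability~$p^2$.
The same proof therefore gives Theorem~\ref{thm:lower} with~$p$ in place of~$q_\ell$ and~$D-1$ in place of~$D$.

\section{Glossary} \label{sec:glossary}

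We write~$[n] = \{1, \dots, n\}$, and~$v_J$ for the restriction of a vector~$v$ to an index set~$J$.
For a matrix~$M$:
\begin{itemize}
  \item $M'$ is its transpose, and~$\lambda_{\max}(M)$ its largest eigenvalue when it is symmetric;
  \item $\norm{M}_2$ and~$\norm{M}_F$ are its spectral and Frobenius norms;
  \item $\norm{M}_\infty$ and~$\norm{M}_1$ are the largest~$\ell_1$ norms of a row and of a column;
  \item $\norm{M}_{\max}$ is the largest absolute value of an entry, so that~$\norm{M_1 M M_2}_{\max} \leq \norm{M_1}_\infty \norm{M}_{\max} \norm{M_2}_1$.
\end{itemize}
The symbol~$\preceq$ is the positive semidefinite order.
The total variation distance between two laws~$\mu$ and~$\nu$ is~$\sup_E |\mu(E) - \nu(E)|$, and logarithms are natural.

\end{document}
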